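# A short proof of the limit theorems for shift functions based on ranked set samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Ghosh and Tiwari (2007) obtained Gaussian limits for the horizontal and vertical shift processes of two independent generalized ranked set samples. We give a short proof of both theorems. As in their work, the probability level ranges over a compact subinterval of $(0,1)$, the densities involved are continuous, and the denominators in the limits do not vanish. The proof needs Donsker's theorem and one first-order expansion, which is inverted by evaluating it at two explicit points. It does not use Hadamard differentiability, Vervaat's lemma, an almost sure representation or preliminary consistency of sample quantiles.

**Keywords** Shift function · Q–Q plot · P–P plot · Ranked set sample · Bahadur representation

## 1 Introduction

Two continuous distribution functions $F$ and $G$ can be compared through the horizontal shift function

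$$\Delta(x)=G^{-1}\circ F(x)-x,\qquad x\in S(F)=\{x:0<F(x)<1\},$$

or through the vertical shift function

$$\Lambda(p)=G\circ F^{-1}(p)-p,\qquad 0<p<1.$$

Here $\Psi^{-1}(t)=\inf\{u:\Psi(u)\ge t\}$ for nondecreasing $\Psi$. The first function describes the Q–Q plot, and the second describes the P–P plot and the ROC curve.

Doksum (1974) found the limit of the horizontal shift process for simple random samples, and Hsieh and Turnbull (1996) studied the empirical ROC curve. Chen (2001) introduced the estimator of $F$ used below for unbalanced ranked set samples. Dümbgen and Zamanzade (2020) gave refined linear expansions for a version of that estimator. The limits of both shift processes under generalized ranked set sampling are Theorems 1 and 2 of Ghosh and Tiwari (2007), the main results of that paper.

Their proof first finds the limits of the estimators of $F$ and $G$. It then establishes Hadamard differentiability of $G^{-1}\circ F$ and of $G\circ F^{-1}$, using an argument of Vervaat (1972), and applies the functional delta method. The proof can be abbreviated by quoting the differentiability of inversion and of composition (van der Vaart and Wellner, 2023, Lemmas 3.10.24 and 3.10.28), but those lemmas then carry the work. Beare and Kaji (2026) follow the same scheme for the P–P process in $L^1$. An elementary treatment of quantile processes was given by Doss and Gill (1992).

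In this article we show that inversion needs no theory of its own. To handle composition, one has to expand an empirical distribution function at a slightly displaced argument. That expansion, evaluated just to the left and just to the right of the proposed value of the inverse, already proves that the proposed value is correct. Each theorem follows by three substitutions into the resulting pair of formulas.

Bracketing by monotonicity is a classical idea. It underlies the quantile representation of Bahadur (1966) and especially its proof by J. K. Ghosh (1971), which is the closest precedent for our argument. It is also the usual way to exploit asymptotic linearity of a rank statistic, as established by Jurečková (1969). Our contribution is to apply it uniformly and at random levels, so that one lemma handles the correction for the sampling design, the inversion and the composition.

We write $\ell^\infty(T)$ for the bounded functions on $T$ with the supremum norm, and $\xrightarrow{d}$ for weak convergence, with outer probabilities where necessary. For random functions, **$O_p(1)$ and $o_p(1)$ always refer to the supremum norm**. A process may be redefined on an event whose probability tends to zero.

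Section 2 states the results, and Sect. 3 compares the proof with earlier ones. All proofs are in the Appendix.

## 2 Asymptotic properties

A generalized ranked set sample (GRSS) $\boldsymbol X$ from $F$ has $n_1$ independent rows. Row $i$ consists of $m_{1i}$ independent copies of the $r_{1i}$th order statistic in a sample of size $k_{1i}$ from $F$. Its entries have distribution function $F_i=B_{r_{1i},k_{1i}}\circ F$, where $B_{r,k}$ is the Beta$(r,k-r+1)$ distribution function. Let $\hat F_i$ be the empirical distribution function of this row. For an independent GRSS $\boldsymbol Y$ from $G$, define $n_2,m_{2i},r_{2i},k_{2i},G_i$ and $\hat G_i$ in the same way.

Put $M_j=\sum_i m_{ji}$, $M=M_1+M_2$, $m=\min_{j,i}m_{ji}$ and $\varepsilon=M^{-1/2}$. All limits are taken as $m\to\infty$, with $n_j,r_{ji},k_{ji}$ fixed and

$$m_{ji}/M_j\to q_{ji},\qquad M_1/M\to\lambda\in(0,1).$$

The design enters through

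$$h_j=\sum_{i=1}^{n_j}q_{ji}B_{r_{ji},k_{ji}},\qquad j=1,2.$$

On $[0,1]$, the derivative of $h_j$ is a polynomial $P_j$ that is positive on $(0,1)$. The formula $h_j(u)=\int_0^u|P_j(v)|\,dv$ extends $h_j$ to a strictly increasing, continuously differentiable function on $\mathbb R$. We use this extension throughout. Set

$$F_{\boldsymbol q_1}=\sum_i q_{1i}F_i=h_1\circ F,\qquad \hat F_{\boldsymbol q_1}=\sum_i q_{1i}\hat F_i,\qquad \hat F=h_1^{-1}\circ\hat F_{\boldsymbol q_1},$$

$$G_{\boldsymbol q_2}=\sum_i q_{2i}G_i=h_2\circ G,\qquad \hat G_{\boldsymbol q_2}=\sum_i q_{2i}\hat G_i,\qquad \hat G=h_2^{-1}\circ\hat G_{\boldsymbol q_2}.$$

Since the $h_j$ are strictly increasing,

$$\hat F^{-1}=\hat F_{\boldsymbol q_1}^{-1}\circ h_1,\qquad \hat G^{-1}=\hat G_{\boldsymbol q_2}^{-1}\circ h_2. \tag{1}$$

The only probabilistic input is the following form of Donsker's theorem.

**Lemma 1** *Let $\alpha=\sqrt M(\hat F_{\boldsymbol q_1}-F_{\boldsymbol q_1})$ and $\beta=\sqrt M(\hat G_{\boldsymbol q_2}-G_{\boldsymbol q_2})$. Then*

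$$(\alpha,\beta)\xrightarrow{d}\left(\frac{\mathbb W_F}{\sqrt\lambda},\ \frac{\mathbb W_G}{\sqrt{1-\lambda}}\right)\quad\text{in }\ell^\infty(\mathbb R)^2,$$

*where $\mathbb W_F$ and $\mathbb W_G$ are independent centered Gaussian processes with covariances*

$$K_F(x,y)=\sum_i q_{1i}\{F_i(x\wedge y)-F_i(x)F_i(y)\},$$

$$K_G(x,y)=\sum_i q_{2i}\{G_i(x\wedge y)-G_i(x)G_i(y)\}.$$

*Moreover, both $\gamma=\alpha$ and $\gamma=\beta$ satisfy*

$$\gamma=O_p(1),\qquad \sup_{|u-v|\le L\varepsilon}|\gamma(u)-\gamma(v)|\xrightarrow{P}0\quad\text{for every }L>0. \tag{2}$$

The shift functions are estimated by

$$\hat\Delta(x)=\hat G^{-1}\circ\hat F(x)-x,\qquad \hat\Lambda(p)=\hat G\circ\hat F^{-1}(p)-p.$$

Call a function on $\mathbb R$ *smooth on* a compact interval $J$ if it is differentiable at every point of $J$ and its derivative, restricted to $J$, is continuous. Write $f=F'$ and $g=G'$ where these exist, and fix $0<a<b<1$.

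**Theorem 1** *Suppose that $G$ is smooth on $J=[G^{-1}(a),G^{-1}(b)]$, with $g>0$ there. Let $I=\{x:a\le F(x)\le b\}$. Then*

$$\sqrt M(\hat\Delta-\Delta)\xrightarrow{d}\frac{\mathbb Z_\Delta}{g\circ G^{-1}\circ F}\quad\text{in }\ell^\infty(I),$$

*where $\mathbb Z_\Delta$ is a centered Gaussian process with covariance*

$$K_\Delta(x_1,x_2)=\frac{K_F(x_1,x_2)}{\lambda\,h_1'(p_1)h_1'(p_2)}+\frac{K_G(G^{-1}(p_1),G^{-1}(p_2))}{(1-\lambda)\,h_2'(p_1)h_2'(p_2)},\qquad p_i=F(x_i).$$

*In particular, if $g$ is continuous and positive on $S(G)$, the convergence holds on every compact subset of $S(F)$.*

**Remark 1** Ghosh and Tiwari leave the domain and the regularity conditions of their Theorem 1 implicit. The proof of their Lemma 2 works with $[F^{-1}(a),F^{-1}(b)]$, which is contained in $I$. Their Theorem 6 spells out the condition that $g\circ G^{-1}$ be continuous and bounded away from zero on the interval of levels. That condition implies ours: it excludes flat pieces of $G$ at those levels, so $g=(g\circ G^{-1})\circ G$ on $J$.

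**Remark 2** The theorem cannot hold in general in the supremum norm over all of $S(F)$. To the left of the smallest $X$-observation, $\hat G^{-1}\circ\hat F=\hat G^{-1}(0)=-\infty$. Redefining $\hat G^{-1}(0)$ does not help if $S(G)$ is unbounded, since $G^{-1}\circ F$ is then unbounded while $\hat G^{-1}\circ\hat F$ takes finitely many values. When the hypotheses extend to the endpoints, however, our proof covers the whole support.

**Corollary 1** *Suppose that $S(G)=(c,d)$ is bounded, that the restriction of $G$ to $[c,d]$ has a continuous positive derivative, and that $h_1'$ and $h_2'$ are positive at $0$ and $1$. With the convention $\hat G^{-1}(0)=c$, the convergence in Theorem 1 holds in $\ell^\infty(S(F))$.*

**Theorem 2** *Suppose that $F$ and $G$ are smooth on $J=[F^{-1}(a),F^{-1}(b)]$, with $f>0$ and $h_2'\circ G>0$ there. Then, in $\ell^\infty[a,b]$,*

$$\sqrt M(\hat\Lambda-\Lambda)\xrightarrow{d}\frac{g\circ F^{-1}}{f\circ F^{-1}}\times\frac{\mathbb W_F\circ F^{-1}}{\sqrt\lambda\,h_1'}+\frac{\mathbb W_G\circ F^{-1}}{\sqrt{1-\lambda}\;h_2'\circ G\circ F^{-1}}.$$

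*The limit is a centered Gaussian process. With $x_i=F^{-1}(p_i)$, its covariance is*

$$K_\Lambda(p_1,p_2)=\frac{g(x_1)g(x_2)}{f(x_1)f(x_2)}\,\frac{K_F(x_1,x_2)}{\lambda\,h_1'(p_1)h_1'(p_2)}+\frac{K_G(x_1,x_2)}{(1-\lambda)\,h_2'(G(x_1))h_2'(G(x_2))}.$$

**Remark 3** Lemma 3 of Ghosh and Tiwari assumes smoothness and $f>0$ on the whole line. The condition $h_2'\circ G>0$ says only that the last denominator in their limit is nonzero, and it is automatic if $0<G<1$ on $J$. In their displayed covariance, $h_1\circ G\circ F^{-1}$ should read $h_2\circ G\circ F^{-1}$.

**Remark 4** In a balanced design with set size $k_j$, we have $q_{ji}=1/k_j$ and $h_j(u)=u$. All conditions on $h_j'$ then hold, and the theorems reduce to Corollaries 1 and 2 of Ghosh and Tiwari.

## 3 Discussion and conclusion

The usual analysis of an inverse starts from the inequalities $\hat H(\xi-)\le u\le\hat H(\xi)$ at the unknown point $\xi=\hat H^{-1}(u)$. Before these can be linearized, one must show that $\xi$ is uniformly close to its target. A separate argument then handles composition. When these steps are proved for deterministic paths, as in Vervaat's lemma or a Hadamard derivative, a delta method or an almost sure representation is also needed to transfer them to the sample.

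In the inversion step below, $\hat H$ is evaluated only at two explicit points, which lie within $O_p(\varepsilon)$ of the target by construction. One pair of inequalities, (5), gives consistency, the rate and the linear term together. The level may be random at no extra cost, and jumps and left limits play no role. The expansion that yields (5) is the one needed for composition in any case. Its special case $\gamma=0$ handles $h_1^{-1}$ and $h_2^{-1}$.

Thus, once Donsker's theorem has been applied to the rows, Lemma 2 below replaces the rest of Lemma 1 of Ghosh and Tiwari, their Lemmas 2 and 3, and the results of Vervaat and on the delta method that they invoke. We have not revisited their tests or bootstrap procedures.

## Appendix: Proofs

We use Donsker's theorem in its classical form. If $\Phi_n$ is the empirical distribution function of $n$ independent observations from $\Phi$, then $\sqrt n(\Phi_n-\Phi)\xrightarrow{d}\mathbb B\circ\Phi$ in $\ell^\infty(\mathbb R)$, where $\mathbb B$ is a Brownian bridge (van der Vaart, 1998, Theorem 19.3). Otherwise we need only the portmanteau, continuous mapping and Slutsky theorems, and the joint convergence of independent sequences with tight limits (van der Vaart and Wellner, 2023, Sects. 1.3 and 1.4).

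*Proof of Lemma 1* As in Ghosh and Tiwari (2007), write

$$\alpha=\sum_i q_{1i}\sqrt{M/m_{1i}}\;\sqrt{m_{1i}}(\hat F_i-F_i),$$

and similarly for $\beta$. The coefficient $q_{1i}\sqrt{M/m_{1i}}$ tends to $\sqrt{q_{1i}/\lambda}$, also when $q_{1i}=0$. Donsker's theorem for the independent rows gives the joint convergence, with

$$\mathbb W_F=\sum_i\sqrt{q_{1i}}\,\mathbb B_{1i}\circ F_i,\qquad \mathbb W_G=\sum_i\sqrt{q_{2i}}\,\mathbb B_{2i}\circ G_i$$

for independent bridges $\mathbb B_{ji}$. These processes have the stated covariances, and their paths are bounded and uniformly continuous.

Let $\mathbb W$ be the limit of $\gamma$. Convergence of the supremum norms gives $\gamma=O_p(1)$. The functional $w_\delta(z)=\sup_{|u-v|\le\delta}|z(u)-z(v)|$ is continuous on $\ell^\infty(\mathbb R)$, so for all $\delta,\eta>0$,

$$\limsup P\{w_{L\varepsilon}(\gamma)\ge\eta\}\le P\{w_\delta(\mathbb W)\ge\eta\}.$$

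Letting $\delta\downarrow0$ proves (2). □

**Lemma 2** *Let $H$ be smooth on a compact interval $J$, and let $\hat H=H+\varepsilon\gamma$, where $\gamma$ satisfies (2). Let $y$ be a nonrandom $J$-valued function and $s=O_p(1)$ a random function, both on the same index set. Then*

$$\hat H(y+\varepsilon s)=H(y)+\varepsilon\{H'(y)s+\gamma(y)+o_p(1)\}. \tag{3}$$

*If, in addition, $\hat H$ is nondecreasing and $H'>0$ on $J$, then*

$$\hat H^{-1}(H(y)+\varepsilon s)=y+\varepsilon\left\{\frac{s-\gamma(y)}{H'(y)}+o_p(1)\right\}. \tag{4}$$

*No independence between $s$ and $\gamma$ is assumed.*

*Proof of Lemma 2* As $z\to0$, we have $H(v+z)=H(v)+H'(v)z+o(|z|)$ uniformly in $v\in J$. If $v+z\in J$, this follows from the mean value theorem and the uniform continuity of $H'$ on $J$. Otherwise, split the increment at the endpoint crossed and use differentiability at that endpoint.

On the event $\sup|s|\le L$, the remainder in (3) is therefore at most $o(1)+w_{L\varepsilon}(\gamma)$ in absolute value. This tends to zero in probability by (2). Since $\limsup P(\sup|s|>L)\to0$ as $L\to\infty$, (3) follows.

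For (4), put $t=(s-\gamma(y))/H'(y)$. As $\min_JH'>0$, we have $t=O_p(1)$. Fix $\eta>0$ and apply (3) with $t\pm\eta$ in place of $s$:

$$\hat H\big(y+\varepsilon(t\pm\eta)\big)=H(y)+\varepsilon\{s\pm\eta H'(y)+o_p(1)\}.$$

With probability tending to one, both remainders have supremum norm below $\eta\min_JH'$. Then, on the whole index set,

$$\hat H\big(y+\varepsilon(t-\eta)\big)<H(y)+\varepsilon s<\hat H\big(y+\varepsilon(t+\eta)\big). \tag{5}$$

Since $\hat H$ is nondecreasing, (5) places $\hat H^{-1}(H(y)+\varepsilon s)$ within $\varepsilon\eta$ of $y+\varepsilon t$. As $\eta$ was arbitrary, this is (4). □

In the next two proofs, each expression in braces is $O_p(1)$ and serves as $s$ in the following line.

*Proof of Theorem 1* For $x\in I$, put $p=F(x)\in[a,b]$ and $y=G^{-1}(p)\in J$. The function $G_{\boldsymbol q_2}=h_2\circ G$ is smooth on $J$ with positive derivative, and

$$\hat F_{\boldsymbol q_1}(x)=h_1(p)+\varepsilon\alpha(x),\qquad G_{\boldsymbol q_2}(y)=h_2(p),\qquad G_{\boldsymbol q_2}'(y)=h_2'(p)g(y).$$

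Apply (4) to $h_1$ and then (3) to $h_2$, both on $[a,b]$ with $\gamma=0$. Then apply (4) to $\hat G_{\boldsymbol q_2}$ on $J$, using (1). This gives

$$
\begin{aligned}
\hat F(x)&=p+\varepsilon\left\{\frac{\alpha(x)}{h_1'(p)}+o_p(1)\right\},\\
h_2\circ\hat F(x)&=G_{\boldsymbol q_2}(y)+\varepsilon\left\{\frac{h_2'(p)\alpha(x)}{h_1'(p)}+o_p(1)\right\},\\
\hat G^{-1}\circ\hat F(x)&=y+\varepsilon\left\{\frac1{g(y)}\left(\frac{\alpha(x)}{h_1'(p)}-\frac{\beta(y)}{h_2'(p)}\right)+o_p(1)\right\}.
\end{aligned}
$$

The last expression in braces is $\sqrt M(\hat\Delta-\Delta)(x)$. Its leading term is a fixed bounded linear map of $(\alpha,\beta)$ into $\ell^\infty(I)$. Lemma 1 and the continuous mapping and Slutsky theorems give the result, with

$$\mathbb Z_\Delta(x)=\frac{\mathbb W_F(x)}{\sqrt\lambda\,h_1'(p)}-\frac{\mathbb W_G(y)}{\sqrt{1-\lambda}\,h_2'(p)}.$$

By independence, this process has covariance $K_\Delta$. □

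*Proof of Corollary 1* Add to both $G_{\boldsymbol q_2}$ and $\hat G_{\boldsymbol q_2}$ the nondecreasing function

$$\psi(v)=h_2'(0)g(c)\min(v-c,0)+h_2'(1)g(d)\max(v-d,0),$$

where $g(c)$ and $g(d)$ are one-sided derivatives. This leaves $\beta$ unchanged, and $G_{\boldsymbol q_2}+\psi$ is smooth on $[c,d]$ with positive derivative.

Almost surely, $\hat G_{\boldsymbol q_2}+\psi$ is negative to the left of $c$, agrees with $\hat G_{\boldsymbol q_2}$ on $[c,d]$, and equals $0$ at $c$ and $1$ at $d$. Hence $\hat G^{-1}=(\hat G_{\boldsymbol q_2}+\psi)^{-1}\circ h_2$ on $[0,1]$, including the convention at $0$. The preceding proof now applies with $S(F)$, $[0,1]$ and $[c,d]$ in place of $I$, $[a,b]$ and $J$. □

*Proof of Theorem 2* For $p\in[a,b]$, put $x=F^{-1}(p)\in J$ and $u=G(x)$. Both $F_{\boldsymbol q_1}$ and $G_{\boldsymbol q_2}$ are smooth on $J$, the former with positive derivative, and $F_{\boldsymbol q_1}(x)=h_1(p)$.

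Apply (4) to $\hat F_{\boldsymbol q_1}$ with $s=0$, using (1). Then apply (3) to $\hat G_{\boldsymbol q_2}$. Finally, apply (4) with $\gamma=0$ to $h_2$ on the compact interval $G(J)$, where $h_2'>0$. This gives

$$
\begin{aligned}
\hat F^{-1}(p)&=x+\varepsilon\left\{-\frac{\alpha(x)}{h_1'(p)f(x)}+o_p(1)\right\},\\
\hat G_{\boldsymbol q_2}\circ\hat F^{-1}(p)&=h_2(u)+\varepsilon\left\{\beta(x)-\frac{h_2'(u)g(x)\alpha(x)}{h_1'(p)f(x)}+o_p(1)\right\},\\
\hat G\circ\hat F^{-1}(p)&=u+\varepsilon\left\{\frac{\beta(x)}{h_2'(u)}-\frac{g(x)}{f(x)}\,\frac{\alpha(x)}{h_1'(p)}+o_p(1)\right\}.
\end{aligned}
$$

The last expression in braces is $\sqrt M(\hat\Lambda-\Lambda)(p)$, and its leading term is again a fixed bounded linear map of $(\alpha,\beta)$. Convergence follows from Lemma 1 as before. The limit has the stated law because $(-\mathbb W_F,\mathbb W_G)$ and $(\mathbb W_F,\mathbb W_G)$ have the same distribution. Independence gives the covariance $K_\Lambda$. □
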